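# BLACK-BOX COMPLEXITY BOUNDS FOR TRAINING BOUND-CONSTRAINED SUPPORT VECTOR MACHINES WITH LARGE WORKING SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iterations a large working set can save in training a bound-constrained Support Vector Machine (SVM). In our model a method sees the kernel matrix only through exact subproblem solutions and their gradients. A subproblem may enforce the bounds on its working set, while each of the $r$ remaining variables is fixed or carries a convex quadratic term. The task is to halve the initial optimality gap on $l$ samples with condition number at most $\kappa$. Deterministic methods need $\Theta(\sqrt\kappa)$ subproblems when $\kappa\le r^2/l$, and $\sqrt r$ subproblems, up to a factor $O(\log\kappa)$, when $\kappa\ge l$. A new algorithm with random working sets needs only $O((1+\frac rl\sqrt\kappa)\log\kappa)$. This is optimal among randomized methods up to a factor $O(\log^2\kappa)$ when $l$ is even and exponentially large in $\sqrt\kappa$. For very large working sets, random selection is thus exponentially faster than every deterministic rule in the model.

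**Keywords:** decomposition algorithm, support vector machine, working set size, oracle complexity, randomization

## 1 Introduction

Consider training samples $(\mathbf x_i,y_i)$, $i=1,\dots,l$, with labels $y_i=\pm1$, and a Mercer kernel $K$. The bound-constrained SVM [2, 3] is trained by solving

$$\min_\alpha\ f(\alpha)=\tfrac12\alpha^TQ\alpha-\mathbf 1^T\alpha\qquad \text{s.t.}\quad 0\le\alpha_i\le C,\ \ i=1,\dots,l, \tag{1}$$

where $Q_{ij}=y_iy_j(K(\mathbf x_i,\mathbf x_j)+1)$. A decomposition method repeatedly chooses a working set of $n_B$ variables and passes a subproblem to an inner solver.

Niu, Zhou, Zhao and Shi [1] gave two deterministic selection rules for (1) and proved their global convergence. Their inner solver combines projected gradient and interior point steps. They observed that the iteration count falls as $n_B$ grows, and asked whether stronger inner solvers would make still larger working sets profitable. We study this question with an exact inner solver and an arbitrary outer method.

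Upper bounds are known for particular selection rules [4] and for mini-batch methods [5]. Lower bounds of order $\sqrt\kappa$ are known for methods that use matrix-vector products [6, 7, 8]. There are related bounds for matrix games [9] and for proximal steps on single terms of a finite sum [10]. These do not cover an inner solver that handles most of (1) in one call. For interior point methods, Todd and Ye [11] proved a lower bound for a specific family, and Vladu [12] improved the square-root iteration bound for M-matrices.

Put $r=l-n_B$ and $\theta=r/l$, and let $\kappa$ bound the condition number of $Q$. In the black-box model of Section 2.1, we prove the following bounds on the number of subproblems needed to halve the initial gap. Here $c$ is an absolute constant.

| Methods | Range | Lower bound | Upper bound |
|---|---|---|---|
| deterministic | $\kappa\le r^2/l$ | $\lfloor\sqrt\kappa/100\rfloor$ | $O(\sqrt\kappa)$ |
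| deterministic | $\kappa\ge l$ | $\lfloor\sqrt r/100\rfloor$ | $O(\sqrt r\log\kappa)$ |
| randomized | $l$ even, $l\ge e^{c\sqrt\kappa}$ | $\frac{\theta\sqrt\kappa}{c\log\kappa}-1$ | $O((1+\theta\sqrt\kappa)\log\kappa)$ |

The randomized upper bound holds for every $l$. The case $r=l$, where a subproblem is a linear system, is included, but our subject is the dependence on $r$. There are three consequences.

- For fixed $\theta>0$ and $\kappa$, and large $l$, deterministic methods gain at most an absolute constant factor over accelerated projected gradient. This holds even if every working set contains 99.99% of the variables.
- Randomized methods gain a factor $1/\theta$, up to logarithms, as long as $\theta\ge\kappa^{-1/2}$. In high dimension they can gain no more.
- For $r=\lceil l/\sqrt\kappa\rceil$ and $l\ge\kappa^2$, random selection needs $O(\log\kappa)$ subproblems, while every deterministic method needs $\Omega(\sqrt\kappa)$.

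Section 2 defines the framework and gives the algorithms. Sections 3 and 4 prove the deterministic and randomized lower bounds. Section 5 lists what remains open.

## 2 The Decomposition Algorithms

### 2.1 The algorithm framework

Let $1\le r\le l$ and $\kappa\ge2$. A method knows $l$, $C$, $\mu>0$ and $L=\kappa\mu$, and that $Q$ belongs to

$$\mathcal Q=\{Q=Q^T:\ \mu I\preceq Q\preceq LI\}.$$

Write $F(\alpha)=Q\alpha-\mathbf 1$ for the gradient, $\alpha^*$ for the solution of (1), and $f^*=f(\alpha^*)$.

**Algorithm 1** Black-Box Decomposition Framework

*Step 1. Selection.* Using all earlier answers, choose a working set $\mathcal B$ with $|\mathcal B|\le l-r$, and let $\mathcal N$ be its complement. Choose closed proper convex functions $h_1,\dots,h_l$ on $\mathbb R$. For $i\in\mathcal N$, $h_i$ must be a polynomial of degree at most two or the indicator of a point.

*Step 2. Subproblem solution.* Receive $x=\arg\min_{z\in\mathbb R^l}\{f(z)+\sum_ih_i(z_i)\}$ and $Qx$.

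*Step 3.* Return to Step 1, or output a feasible point $\alpha$ computed from the answers.

Classical decomposition takes $h_i$ to be the indicator of $[0,C]$ on $\mathcal B$ and of the current value on $\mathcal N$. Gradient evaluations, active set steps and interior point Newton steps are also subproblems of this form. Computation between calls is free, and all choices are assumed Borel measurable. The first-order rule of [1] fits the framework. The second-order rule of [1] also reads the diagonal of $Q$; see the remark after Theorem 4.

A run *succeeds* if $f(\alpha)\le f^*/2$, which halves the gap of the starting point $0$. Let $T_{\rm det}$ be the least number of calls with which a deterministic method succeeds for all $C$, $\mu$ and $Q\in\mathcal Q$. Define $T_{\rm rand}$ likewise for randomized methods that succeed with probability at least $3/4$ on every instance.

We use three elementary facts.

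(F1) Strong convexity gives $\mu\|\alpha^*\|^2/2\le|f^*|$. Also, $f(\alpha)\le0$ implies $\|\alpha\|\le2\sqrt l/\mu$.

(F2) If $x$ answers a call for $Q$, and $Q'\in\mathcal Q$ satisfies $Q'x=Qx$, then $x$ answers the same call for $Q'$. Indeed, the optimality condition involves only $x$ and $Qx$.

(F3) Replacing $(Q,C)$ by $(sQ,C/s)$ only rescales the problem and the calls. For $s\ge l/\mu$ and any labels, $(y_iy_jsQ_{ij}-1)_{ij}$ is positive semidefinite, so it is a linear kernel matrix.

In the lower bounds we take any $C\ge2\sqrt l/\mu$, so the upper bounds in (1) play no role. By (F3), the hard instances become SVM training problems for any prescribed labels and any $C>0$.

### 2.2 Using a barrier outside a fixed working set

The next result follows from standard arguments. We adapt the short-step analysis of [13]; see [14] for path following with exact proximal subproblems.

**Theorem 1.** $T_{\rm det}=O(\min\{\sqrt\kappa,\ \sqrt r\log(l\kappa)\})$.

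*Proof.* After $k$ gradients, accelerated projected gradient has error at most $2L\|\alpha^*\|^2/(k+1)^2$ [15]. With (F1) this gives the first bound.

For the second, we may assume $C\le2\sqrt l/\mu$ by (F1). Fix $\mathcal N$ of size $r$, and let $a(x)=(x_{\mathcal N},C\mathbf 1-x_{\mathcal N})$. Products and quotients of vectors are entrywise. We maintain $x$, $w>0$ and $\tau>0$ such that $a=a(x)>0$, $\|aw-\tau\mathbf 1\|\le\tau/4$, and $x$ minimizes $f-w^Ta(\cdot)$ subject to the bounds on $\mathcal B$. Then $f(x)-f^*\le w^Ta\le3r\tau$.

To start, solve the classical subproblem with $x_{\mathcal N}=\frac C2\mathbf 1$. Take $\tau=2C\sqrt l(LC+1)$, and let the two halves of $w$ be $\frac{2\tau}C\mathbf 1\pm\frac12F_{\mathcal N}(x)$.

For a step, put $\tau^+=(1-\frac1{8\sqrt{2r}})\tau$ and impose $a\,\Delta w+w\,\Delta a=\tau^+\mathbf 1-aw$. Each new multiplier is then a decreasing affine function of its new slack. So one call finds $x^+$ and $w^+$ with the minimizing property. Adding the minimizing inequalities for $x$ and $x^+$ gives $\Delta a^T\Delta w\ge0$. Hence

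$$\|a^+w^+-\tau^+\mathbf 1\|=\|\Delta a\,\Delta w\|\le\tfrac12\Big\|\frac{\tau^+\mathbf 1-aw}{\sqrt{aw}}\Big\|^2\le\tfrac3{32}\tau\le\tfrac14\tau^+ .$$

Along the step the products equal $(1-\lambda)aw+\lambda\tau^+\mathbf 1+\lambda^2\Delta a\,\Delta w>0$ for $\lambda\in[0,1]$, so $a^+,w^+>0$.

Testing a multiple of $\mathbf 1$ gives $|f^*|\ge\frac l2\min\{C,1/L\}$. Thus the initial value of $\tau/|f^*|$ is bounded by a polynomial in $l\kappa$, and $O(\sqrt r\log(l\kappa))$ steps suffice. $\square$

### 2.3 Using random working sets

The new step enforces the bounds on a random working set. On the other variables it keeps $F_i(x)+\beta x_i$ unchanged. This quantity comes from the splitting methods of Lions and Mercier [16].

**Algorithm 2** The Random Working Set Step

Given $x$ and $F(x)$, draw $\mathcal N$ uniformly among the sets of size $r$. With $\beta=\sqrt{\mu L}$, return

$$x^+=\arg\min\Big\{f(z)+\sum_{i\in\mathcal N}\big[\tfrac\beta2(z_i-x_i)^2-F_i(x)z_i\big]:\ 0\le z_i\le C\ \ \forall i\in\mathcal B\Big\}.$$

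**Lemma 1.** *For every $x\in\mathbb R^l$, and any linear term in $f$,*

$$\mathbb E\|(Q+\beta I)(x^+-\alpha^*)\|^2\le\theta\sqrt\kappa\,\|(Q+\beta I)(x-\alpha^*)\|^2 .$$

*Proof.* Let $e=x^+-\alpha^*$ and $\rho=(Q+\beta I)(x-\alpha^*)$. For $i\in\mathcal B$, the KKT conditions at $x^+$ and $\alpha^*$ give $e_i(Qe)_i\le0$. For $i\in\mathcal N$, we have $(Qe)_i+\beta e_i=\rho_i$, so $e_i(Qe)_i\le\rho_i^2/(4\beta)$. Since $(\lambda+\beta)^2\le4L\lambda$ for $\lambda\in[\mu,L]$,

$$\|(Q+\beta I)e\|^2\le4L\,e^TQe\le\sqrt\kappa\sum_{i\in\mathcal N}\rho_i^2 .$$

Take expectations. $\square$

When $\theta\sqrt\kappa$ is large, we use the step inside an accelerated proximal point loop, as in [17].

**Theorem 2.** $T_{\rm rand}=O((1+\theta\sqrt\kappa)\log\kappa)$.

*Proof.* By Theorem 1 we may assume $\theta\le1/4$. Put $\lambda=\max\{\mu,16\theta^2L\}\le L$. Let $g(y)$ be the minimum of $f+\frac\lambda2\|\cdot-y\|^2$ on the box, attained at $p(y)$.

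The Hessian of this problem has spectrum in $[\lambda,2L]$, so the factor in Lemma 1 is at most $1/2$. Run Algorithm 2 on it, starting at $y$. By Markov's inequality, $O(\log\kappa)$ calls find $p(y)$ within $\varepsilon\|y-p(y)\|$ with probability at least $1-\varepsilon$, where $\varepsilon$ is any fixed inverse power of $\kappa$.

The function $g$ is $\lambda$-smooth and $\mu/2$-strongly convex, with minimum $f^*$ at $\alpha^*$. Moreover $p(y)=y-\nabla g(y)/\lambda$. Start with $x_0=y_0=0$. Let $x_k$ approximate $p(y_{k-1})$ with error $\varepsilon_k$, and put $y_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1})$. For this iteration on a convex $\lambda$-smooth function, [18, Proposition 2] gives

$$g(x_k)-f^*\le\frac{2\lambda}{(k+1)^2}\Big(R+2\sum_{i\le k}i\varepsilon_i\Big)^2,\qquad R=\|\alpha^*\|. \tag{2}$$

Take $N=\lceil8\sqrt{\lambda/\mu}\rceil$ and $\bar\varepsilon=R/(\sqrt\kappa(N+1)^2)$. Suppose that $k\le N$ and all errors so far are at most $\bar\varepsilon$. Then (2) and strong convexity give $\|y_k-p(y_k)\|\le\|y_k-\alpha^*\|\le9\sqrt\kappa R$, and the same bound holds at $x_k$. By induction, with probability at least $3/4$, all $N$ errors are at most $\bar\varepsilon$ and one further run finds $\hat x$ within $\bar\varepsilon$ of $p(x_N)$.

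In that case $f(p(x_N))-f^*\le g(x_N)-f^*\le\mu R^2/8$. One projected gradient step from $\hat x$ gives a feasible $\alpha$ with $f(\alpha)\le f(p(x_N))+L\bar\varepsilon^2/2$ [15]. By (F1), the run succeeds. $\square$

## 3 Lower Bound for Deterministic Methods

We use a resisting oracle in the sense of [6]. It keeps open whether a certain positive vector is an eigenvector for the largest eigenvalue. In each call it hides this choice among the variables outside the working set. Positivity is maintained with the following result of Cohen et al.

**Lemma 2** ([19, Lemma 1]). *Let $V\subseteq\mathbb R^l$ be a subspace of dimension at most $t$, and let $\tau>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $t/\tau$ of them different from $1$, such that the orthogonal projector onto $WV$ has all diagonal entries at most $\tau$.*

**Lemma 3.** *Suppose that an integer $T\ge1$ and a real $\gamma$ satisfy*

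$$30T\le\gamma\le\sqrt l,\qquad 45\gamma T\le r,\qquad \kappa\ge10^4\,T^2l/\gamma^2 .$$

*Then $T_{\rm det}\ge T$.*

*Proof.* Consider a method with $T-1$ calls. Append a last call that fixes every variable at the output. Take $\mu=1$. For a subspace $\mathcal S$ with orthogonal projector $\Pi_{\mathcal S}$, put $Q_{\mathcal S}=I+(\kappa-1)\Pi_{\mathcal S}$.

Write an answer for $Q_{\mathcal S}$ as $x=u+s$, with $u\perp\mathcal S$ and $s\in\mathcal S$. Then

$$u_i+M_is_i=\beta_i\qquad\forall i\in\mathcal N, \tag{3}$$

where $M_i>0$ and $\beta_i$ depend only on the call. Indeed, $M_i=1$ for a fixed variable, and $M_i=(\kappa+h_i'')/(1+h_i'')$ otherwise. Let $M$ be the diagonal matrix of these numbers.

After $t$ calls we maintain the following objects:

- disjoint index sets $K_1,\dots,K_t$ of size $12T$, with indices $i_k\in K_k$;
- a vector $q_t=\mathbf 1+\gamma\sum_{k\le t}e_{i_k}+w$, with $\|w\|_\infty\le\frac12$ and $\|w\|^2\le t\gamma/2$;
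- subspaces $U,V$ of dimension at most $t$, with $V\perp U$ and $V\perp q_t$.

Every answer given so far has the form $x=u+s$, $Qx=u+\kappa s$, with $u\in V$ and $s\in U$. Initially $q_0=\mathbf 1$ and $U=V=\{0\}$. We now answer call $t+1\le T$.

*(i) Admissible changes of $q_t$.* Call $i$ frozen if $|w_i|>1/4$. There are at most $8t\gamma$ frozen indices. Set these coordinates of $V$ to zero and apply Lemma 2 with $\tau=1/(4\gamma)$. Then set $W_{ii}=0$ on the frozen indices, and let $R$ be the projector onto $WV$.

Call $i$ good if $W_{ii}=1$ and $|(RWw)_i|\le1/8$. At most $(8+4+32)t\gamma$ indices are not good. For a good $i$, consider

$$q_{t+1}=q_t+\gamma(e_i-WRe_i). \tag{4}$$

For $v\in V$ we have $\langle e_i-WRe_i,v\rangle=\langle(I-R)e_i,Wv\rangle=0$, so $q_{t+1}\perp V$. The vector $\gamma WRe_i$ lies in $W^2V$ and vanishes on the frozen indices. Its entries are at most $1/4$ in absolute value, and its squared norm is at most $\gamma/4$. Its inner product with $w$ is at most $\gamma/8$ in absolute value. Hence both bounds on $w$ are preserved.

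*(ii) Choosing the index.* Since $44\gamma T+12T^2\le r$, we can choose $K=K_{t+1}\subseteq\mathcal N$ consisting of $12T$ unused good indices. Let $Z$ consist of the vectors $z$ supported on $K$ with

$$z\perp V,\quad z\perp\beta,\quad Mz\perp U,\quad Mz\perp q_t,\quad Mz\perp W^2V .$$

These are at most $3T-1$ linear conditions. So the projector $\Pi$ of $\mathbb R^K$ onto $M^{1/2}Z$ has two diagonal entries $\Pi_{ii},\Pi_{jj}\ge3/4$. Order the two indices so that $M_i\ge M_j$. Put $i_{t+1}=i$ and $j_{t+1}=j$, and define $q_{t+1}$ by (4).

Since $I-\Pi\succeq0$, we have $|\Pi_{ij}|\le1/4$. Thus the entries $a,a'$ of $\Pi(e_i+e_j)$ at $i,j$ are at least $1/2$. The squared norm of this vector is $a+a'$. Set

$$z=\frac{\gamma\sqrt{M_i}\,a}{a+a'}\,M^{-1/2}\Pi(e_i+e_j)\in Z .$$

Then

$$\langle Mz,z\rangle=\gamma M_iz_i=\langle Mz,q_{t+1}\rangle,\qquad z_j\ge\frac{\gamma aa'}{a+a'}\ge\frac\gamma4 . \tag{5}$$

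*(iii) The answer.* Put $g_{t+1}=q_{t+1}-z$ and $U'=U+\operatorname{span}(g_{t+1})$. Then $V\perp U'$, and $Mz\perp U'$ by (5). Answer the call exactly for $Q_{U'}$, obtaining $x=u+s$. By (3),

$$\langle z,u\rangle=\langle z,\beta\rangle-\langle Mz,s\rangle=0 .$$

Also $u\perp g_{t+1}$, so $u\perp q_{t+1}$. Thus $U'$ and $V+\operatorname{span}(u)$ satisfy the invariant, whatever functions $h_i$ were used on $\mathcal B$.

*(iv) Two consistent instances.* After $T$ calls, let $Q^+=Q_U$ and $Q^-=Q_{U+\operatorname{span}(q_T)}$. By (F2), both produce all the answers. In particular, the output has the same objective value for both.

We have $q_T\ge\frac12\mathbf 1$ and $\|q_T\|^2\le4Tl$. For $\alpha\ge0$ this gives $\mathbf 1^T\alpha\le2\|q_T\|\sqrt{\alpha^TQ^-\alpha/\kappa}$. Therefore the output has value at least

$$-8Tl/\kappa\ge-\gamma^2/(1250T). \tag{6}$$

For $Q^+$ we construct a nonnegative vector $p\perp U$. Let $\Omega$ be the complement of $\bigcup_kK_k$, so $|\Omega|\ge l/2$. By (5), $g_t(j_t)\le\frac32-\frac\gamma4\le-\frac\gamma5$. The entries of $g_t$ on $\Omega$, and at $j_k$ for $k\ne t$, lie in $[\frac12,\frac32]$.

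Let $p$ equal $1/|\Omega|$ on $\Omega$, $\pi_t$ at $j_t$, and zero elsewhere. The equations $\langle g_t,p\rangle=0$ read

$$|g_t(j_t)|\,\pi_t=\frac1{|\Omega|}\sum_{i\in\Omega}g_t(i)+\sum_{k\ne t}g_t(j_k)\pi_k .$$

They define a contraction of $[0,15/\gamma]^T$ into itself, so they have a solution there. Then $Q^+p=p$, $\mathbf 1^Tp\ge1$, and $\|p\|^2\le2/l+225T/\gamma^2\le227T/\gamma^2$. Minimizing along $p$ gives $f^*\le-\gamma^2/(454T)$ for $Q^+$. By (6), the method fails on $Q^+$. $\square$

**Theorem 3.** *If $\kappa\le r^2/l$, then $T_{\rm det}\ge\lfloor\sqrt\kappa/100\rfloor$. If $\kappa\ge l$, then $T_{\rm det}\ge\lfloor\sqrt r/100\rfloor$.*

*Proof.* Let $T$ be the claimed bound, and assume $T\ge1$. Apply Lemma 3 with $\gamma=\sqrt l$ in the first case and $\gamma=100T$ in the second. $\square$

## 4 Lower Bound for Randomized Methods

The hard instance contains a hidden chain of about $\sqrt\kappa$ layers. Random hidden chains appear in [10], and low-rank structure under Gaussian noise appears in [7]. Here a single exact subproblem can cross many layers, because it enforces most of the bounds. We show that the variables left out limit the advance to $O(\theta^{-1}\log\kappa)$ layers per call.

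We may assume that $\theta\sqrt\kappa/\log\kappa$ exceeds a large constant, since Theorem 4 is otherwise vacuous. Let $l=2m\ge e^{c\sqrt\kappa}$, and put

$$D=\lfloor\sqrt\kappa/61\rfloor,\qquad\Lambda=200D^2,\qquad\zeta=\kappa^{-c_1},\qquad\omega=\sqrt\zeta .$$

We write $X\lesssim Y$ if $X\le\kappa^{c_0}Y$ for an absolute constant $c_0$ that does not depend on $c_1$. Choose the constant $c_1$ so large that all factors hidden in $\lesssim$ below are at most $\omega^{-1/2}$. Then choose $c$ large.

### 4.1 The instance

Group the variables into $m$ pairs, and use the orthonormal coordinates

$$s_i=(\alpha_{2i-1}+\alpha_{2i})/\sqrt2,\qquad d_i=(\alpha_{2i-1}-\alpha_{2i})/\sqrt2 .$$

Then $\alpha\ge0$ means $s\ge|d|$.

Let $n_0=\lceil\zeta^2m\rceil$ and $n_1=2\lfloor\zeta^4m/8\rfloor$. Choose uniformly at random $D$ disjoint *layers* of pairs. Each layer consists of three *classes*: a positive and a negative class of $n_1/2$ pairs each, and a neutral class of $n_0$ pairs. For layer $t$ define two vectors supported on that layer:

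- $\delta_t$, in the $d$-coordinates, equals $\pm1/\sqrt{n_1}$ on the two signed classes and $0$ on the neutral class;
- $\sigma_t$, in the $s$-coordinates, equals $1/\sqrt{n_1}$ on the signed classes and $-\sqrt{n_1}/n_0$ on the neutral class.

Both have entry sum zero. Let $\sigma_0=\mathbf 1/\sqrt m$ in the $s$-coordinates, so that $\mathbf 1^T\alpha=\sqrt l\,\langle\sigma_0,s\rangle$. The $\delta_t$ are orthonormal. The $\sigma_t$ are orthogonal and have squared norm at most $2$.

For $0\le t\le D$, let $Q_t$ be the matrix of the quadratic form

$$\|s\|^2+\Lambda\Big\|d-\sum_{j=1}^t\langle\sigma_{j-1},s\rangle\delta_j\Big\|^2 .$$

It depends only on the first $t$ layers, and $\frac15I\preceq Q_t\preceq(3\Lambda+1)I$. The instance is

$$Q=Q_D+\zeta G,$$

where $G$ is an independent symmetric matrix with density proportional to $\exp(-l\|G\|_F^2/4)$. It is standard that $\|G\|\le3$ with probability tending to one as $l$ grows. With $\mu=1/6$, every matrix $Q_t+\zeta G'$ with $\|G'\|\le4$ lies in $\mathcal Q$.

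**Lemma 4.** *If $\|G\|\le3$ and a feasible $\alpha$ satisfies $|\langle\sigma_D,\alpha\rangle|\le\zeta\|\alpha\|$, then $f(\alpha)>f^*/2$.*

*Proof.* We have $\frac12Q_D\preceq Q\preceq2Q_D$. Take $d=\sum_t\delta_t$ and $s=|d|+(1-D\sqrt{n_1/m})\sigma_0$. Then $s\ge|d|$, $\langle\sigma_t,s\rangle=1$ for all $t$, and $\|s\|^2\le D+1$. Minimizing along this ray gives $f^*\le-l/(4(D+1))\le-l/(8D)$.

Now let $(s,d)$ be the coordinates of $\alpha$. Put $u_t=\langle\sigma_t,s\rangle$, $\rho_t=\langle\delta_t,d\rangle-u_{t-1}$ and $N^2=\alpha^TQ_D\alpha$. Then $\sum_t\rho_t^2\le N^2/\Lambda$. Entrywise, $\frac12\sigma_0+\sum_{t\ge1}\sigma_t\ge\sum_t|\delta_t|$. Pairing this with $s\ge|d|$ gives

$$\tfrac12u_0+\sum_{t=1}^Du_t\ge\sum_{t=1}^D(u_{t-1}+\rho_t).$$

Hence $u_0\le2|u_D|+2\sqrt{D/\Lambda}\,N\le3\sqrt{D/\Lambda}\,N$. It follows that $f(\alpha)\ge N^2/4-\sqrt l\,u_0\ge-9l/(200D)>f^*/2$. $\square$

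### 4.2 Decay along the chain

Let $H$ be diagonal in the variables $\alpha$, with entries in $[0,\infty]$. An infinite entry forces its variable to vanish. Write the contribution of pair $i$ to $\alpha^TH\alpha$ as $a_i(s_i+d_i)^2+b_i(s_i-d_i)^2$.

Call $H$ *balanced beyond $t$* if there is $b_0\in[0,\infty]$ such that every signed class in the layers beyond $t$ contains at least $\theta n_1/8$ pairs with $b_i\le b_0$ and at least $\theta n_1/8$ pairs with $b_i\ge b_0$. We also call $H$ balanced if this holds with $a_i$ in place of $b_i$. The two cases are symmetric under $d\mapsto-d$.

For a given number $u_t$, define on the variables of the layers beyond $t$ the energy

$$\mathcal E_t=\sum_{j>t}\ \sum_{i\in\text{layer }j}\Big[s_i^2+\Lambda(d_i-\delta_{j,i}u_{j-1})^2+a_i(s_i+d_i)^2+b_i(s_i-d_i)^2\Big],$$

where $u_j=\langle\sigma_j,s\rangle$ for $j>t$.

**Lemma 5.** *Let $H$ be balanced beyond $t$, and let $n\ge0$. The part of the minimizer of $\mathcal E_t$ in the layers $t+n+2,\dots,D$ has squared norm at most $5\Lambda e^{-\theta n/64}u_t^2$.*

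*Proof.* By truncating $H$ and passing to the limit, we may assume that $H$ and $b_0$ are finite.

Consider one pair, with $v=\delta_{j,i}u_{j-1}$. Put $\Sigma=a_i+b_i+\Lambda$, $a'=\Lambda a_i/\Sigma$, $b'=\Lambda b_i/\Sigma$ and $m'=1+4a_ib_i/\Sigma$. Minimizing over $d_i$ leaves

$$m's_i^2+a'(s_i+v)^2+b'(s_i-v)^2=R_i(s_i-\lambda_iv)^2+B_iv^2,$$

where

$$R_i=m'+a'+b',\qquad\lambda_i=\frac{b'-a'}{R_i}\in[-1,1],\qquad B_i=\frac{m'(a'+b')+4a'b'}{R_i}.$$

These formulas give

$$\begin{aligned}\lambda_i\ge\tfrac12&\ \Longrightarrow\ R_i\le2b'\le2\min\{b_i,\Lambda\},\\ \lambda_i\le-\tfrac12&\ \Longrightarrow\ B_i\ge\tfrac12m'+2b'\ge2b_i(a_i+\Lambda)/\Sigma\ge\min\{b_i,\Lambda\}.\end{aligned}\tag{7}$$

For given $u_{j-1}$ and $u_j$, the least energy of layer $j$ is $R(u_j-\lambda u_{j-1})^2+Bu_{j-1}^2$, where

$$\frac1R=\sum_i\frac{\sigma_{j,i}^2}{R_i},\qquad\lambda=\sum_i\sigma_{j,i}\delta_{j,i}\lambda_i,\qquad B=\sum_i\delta_{j,i}^2B_i .$$

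Here $\lambda$ is the average of $\operatorname{sign}(\delta_{j,i})\lambda_i$ over the $n_1$ signed pairs. We claim that

$$|\lambda|\le1-\theta/32\qquad\text{or}\qquad B/R\ge\theta^2/512 . \tag{8}$$

Suppose $\lambda>1-\theta/32$. Then fewer than $\theta n_1/16$ signed pairs have $\operatorname{sign}(\delta_{j,i})\lambda_i<1/2$. So at least $\theta n_1/16$ positive pairs have $\lambda_i\ge1/2$ and $b_i\le b_0$. At least $\theta n_1/16$ negative pairs have $\lambda_i\le-1/2$ and $b_i\ge b_0$. With $\hat b=\min\{b_0,\Lambda\}$, (7) gives $1/R\ge\theta/(32\hat b)$ and $B\ge\theta\hat b/16$. For $\lambda<-1+\theta/32$, exchange the two classes. This proves (8).

At the minimizer, the energy beyond layer $j$ is $\Phi_j=Z_ju_j^2$, where $Z_j$ is the minimum of $\mathcal E_j$ for $u_j=1$. Setting its variables to zero shows that $0\le Z_j\le\Lambda$. Optimality in $u_j$ gives $R(\lambda u_{j-1}-u_j)=Z_ju_j$. Hence $|u_j|\le|\lambda||u_{j-1}|$, and

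$$\Phi_{j-1}\ge(B+Z_j^2/R+Z_j)u_j^2\ge(1+2\sqrt{B/R})\,\Phi_j .$$

By (8), the product $\Phi_ju_j^2$ shrinks by a factor of at most $1-\theta/32$ in every layer. Since $\Phi_j^2\le\Lambda\Phi_ju_j^2$, we get $\Phi_{t+n}\le\Lambda e^{-\theta n/64}u_t^2$. Finally, $u_j^2$ is at most twice the squared norm of $s$ on layer $j$. So the squared norm in the statement is at most $5\Phi_{t+n}$. $\square$

### 4.3 The information in exact answers

Fix a deterministic method. For $Q\in\mathcal Q$, let $V_k$ be the span of its first $k$ answers $x$. Let $P$ be the projector onto $V_k$, and put $P^\perp=I-P$. By (F2), the matrices with the same first $k$ answers are exactly those in $\mathcal Q$ that agree with $Q$ on $V_k$. We call this set a *fiber*. The next lemma is a change of variables of Kac–Rice type.

**Lemma 6.** *Fix a symmetric matrix $E$, and put $\Theta(Q)=Q-P^\perp EP^\perp$. For every measurable $g\ge0$,*

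$$\int_{Q\in\mathcal Q,\ \Theta(Q)\in\mathcal Q}g(\Theta(Q))\,dQ\le\kappa^{k\operatorname{rank}E}\int_{\mathcal Q}g(Q)\,dQ .$$

*Proof.* We show by induction on $k$ that Lebesgue measure has a conditional density $J$ on almost every fiber, with

$$J(Q)\le\kappa^{k\operatorname{rank}(Q-Q')}J(Q'). \tag{9}$$

This suffices, because $\Theta$ acts on each fiber as a translation of rank at most $\operatorname{rank}E$.

Fix a fiber after $k$ calls, and let $n=\dim V_k^\perp$. Parametrize the fiber by the Schur complement $S$ of $Q$ on $V_k^\perp$, which is a translate of the unknown block. Since $S^{-1}$ is a block of $Q^{-1}$, we have $\mu I\preceq S\preceq LI$ and $\operatorname{rank}(S-S')\le\operatorname{rank}(Q-Q')$.

Eliminate the component in $V_k$ from the next subproblem. It becomes $\min_w\{\frac12w^TSw+\tilde h(w)\}$, where the closed convex function $\tilde h$ is the same throughout the fiber. If $w=0$ solves it for one $S$, it does so for all, and the fiber does not split.

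Otherwise, put $y=w-Sw$. Then $w=\operatorname{prox}_{\tilde h}(y)$, so knowing $y$ is equivalent to knowing the answer. The proximal map is Lipschitz. Almost everywhere it has a symmetric derivative $A$ with $0\preceq A\preceq I$.

Split into cases according to the first nonzero coordinate of $w$, say $w_1$. Given $y$ and the block $S_0$ obtained by deleting the first row and column of $S$, the equation $Sw=w-y$ determines the first column. The map $(y,S_0)\mapsto S$ is locally Lipschitz, and it is injective where $S\succ0$. The derivative of $Sw$ with respect to the first column is triangular with diagonal $w_1$. By the area formula, Lebesgue measure therefore has density

$$|w_1|^{-n}\det(SA+I-A)=|w_1|^{-n}\det\big(I-A+A^{1/2}SA^{1/2}\big)$$

in the coordinates $(y,S_0)$.

For fixed $y$, $S_0$ is an affine coordinate on the new fiber. For two points $S,S'$ of that fiber, the matrices in the last determinant are within a factor $\kappa$ of each other. They differ in rank at most $\operatorname{rank}(Q-Q')$. So their determinants differ by a factor of at most $\kappa^{\operatorname{rank}(Q-Q')}$. This proves (9) for $k+1$. $\square$

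### 4.4 The lower bound

**Theorem 4.** *There is an absolute constant $c$ such that, if $l$ is even and $l\ge e^{c\sqrt\kappa}$, then*

$$T_{\rm rand}\ge\frac{\theta\sqrt\kappa}{c\log\kappa}-1 .$$

*Proof.* Choose an integer $p=O(\theta^{-1}\log\kappa)$ with $5\Lambda e^{-\theta(p-3)/64}\le\zeta^2$. Suppose that a method makes $T$ calls, where $1+15(T+1)p\le D$. Fix its random seed, and append a call that fixes all variables at the output. We show that it fails on the random instance with probability at least $1/2$. Averaging over seeds then proves the theorem.

For a vector $v$, define

$$o_t(v)=\max_{t\le j\le D}\max\{|\langle\sigma_j,v\rangle|,\ |\langle\delta_j,v\rangle|\}.$$

Let $\mathcal G_k$ be the event that $\|G\|\le3$ and that, for all $j\ge0$ with $t=1+(15k+j)p\le D$,

$$o_t(v)\le\omega^{12+j}\quad\text{and}\quad o_t(Gv)\le\omega^{12+j}\qquad\text{for all unit }v\in V_k . \tag{10}$$

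The event $\mathcal G_0$ is just $\|G\|\le3$. On $\mathcal G_{T+1}$ the method fails, by Lemma 4. It remains to pass from $\mathcal G_k$ to $\mathcal G_{k+1}$ outside an event of negligible probability. Fix $j$ and $t$ as in (10), and put $\eta=\omega^{12+j}\le\zeta^6$.

*(i) Removing the deep layers.* Let

$$E=Q_D-Q_t=\Lambda\sum_{i=t}^{D-1}\big(\sigma_i\sigma_i^T-\sigma_i\delta_{i+1}^T-\delta_{i+1}\sigma_i^T\big).$$

Then $\operatorname{rank}E\le2D$, $\|Ev\|\lesssim o_t(v)$, and $|v'^TEv|\lesssim o_t(v')\,o_t(v)$. Put

$$\tilde Q=Q-P^\perp EP^\perp=Q_t+\zeta\tilde G,\qquad\tilde G=G+\hat E/\zeta,\qquad\hat E=EP+PE-PEP .$$

On $\mathcal G_k$, summing over an orthonormal basis of $V_k$ gives $\|\hat E\|_F\lesssim\eta$ and $|\operatorname{tr}(G\hat E)|\lesssim\eta^2$. Hence $\|\tilde G\|\le4$, so $\tilde Q$ lies in the fiber of $Q$. Moreover, the Gaussian density at $G$ is at most $e^{l\chi}$ times the density at $\tilde G$, for a number $\chi\lesssim\eta^2/\zeta^2$.

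Apply Lemma 6 for each choice of the layers. For any event $\mathcal A$ concerning the layers and a matrix in $\mathcal Q$, we obtain

$$\Pr\big[\mathcal G_k,\ (\text{layers},\tilde Q)\in\mathcal A\big]\le e^{l\chi}\kappa^{2kD}\Pr\big[(\text{layers},Q_t+\zeta G)\in\mathcal A\big]. \tag{11}$$

On the right, condition on the matrix and the first $t$ layers. Each deeper class $S$ is then a uniform subset of the remaining pairs. Its membership indicators are negatively associated [20], so Hoeffding's inequality applies to the positive and negative parts of any fixed $z\in\mathbb R^m$. Writing $\bar z$ for the mean of $z$ on the remaining pairs,

$$\Pr\Big[\Big|\sum_{i\in S}z_i-|S|\bar z\Big|>u\|z\|\Big]\le4e^{-u^2/2}.$$

Take $u^2=2l(\chi+\eta^2)$ and use (11). For any $z$ determined by $\tilde Q$ and the first $t$ layers, on $\mathcal G_k$ all deeper classes satisfy

$$\Big|\sum_{i\in S}z_i-|S|\bar z\Big|\lesssim\frac\eta\zeta\sqrt m\,\|z\|, \tag{12}$$

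except with probability $12D\kappa^{2kD}e^{-l\eta^2}$. We always have $\eta\ge\zeta^6e^{-D}$, and we use (12) for only $O(D^2)$ vectors in total. Since $l\ge e^{c\sqrt\kappa}$, all exceptional events together have probability below $1/4$. We discard them.

The vectors $\sigma_i,\delta_i$ with $i>t$ have entry sum zero, and their entries are $\lesssim\zeta^{-2}m^{-1/2}$. Applying (12) to the $s$- and $d$-parts of such a determined vector $z\in\mathbb R^l$ therefore gives

$$o_{t+1}(z)\lesssim\eta\zeta^{-3}\|z\| . \tag{13}$$

*(ii) Comparing two answers.* Let $x$ and $\tilde x$ answer call $k+1$ for $Q$ and $\tilde Q$. The call is the same for both. If $x\in V_k$, then $\mathcal G_{k+1}$ holds already. Otherwise, put $\nu=\|P^\perp x\|$ and

$$v=P^\perp x/\nu,\qquad\tilde v=P^\perp\tilde x/\nu,\qquad\Delta=(x-\tilde x)/\nu .$$

Subtract the two optimality conditions. For $i\in\mathcal N$, let $H_{ii}=h_i''$, or $\infty$ if the variable is fixed. For $i\in\mathcal B$, let $H_{ii}\ge0$ be the difference quotient of the two subgradients, or $\infty$ if $\Delta_i=0$. In all rows with $H_{ii}<\infty$,

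$$(\tilde Q+H)\Delta=-P^\perp Ev,\qquad(Q_D+H)\Delta=-E\tilde v+PE\tilde v-\zeta G\Delta . \tag{14}$$

The first equation gives $\|\Delta\|\lesssim o_t(v)$, and hence $\|\tilde v\|\lesssim1$. The directions of $\tilde v$ and $\tilde G\tilde v$ are determined by $\tilde Q$ and the first $t$ layers. So (13) applies to both.

The matrix $H$ is balanced beyond $t$. To see this, note that for one of the two positions in a pair, at least $\theta m$ pairs have that variable in $\mathcal N$. Split these pairs at the median of the corresponding entries of $H$. This gives two sets, possibly overlapping, of at least $\theta m/2$ pairs each. Both are determined by the call, and hence by $\tilde Q$. All layers together contain at most $\theta m/10$ pairs. By (12), each deeper signed class meets each set in at least $\theta n_1/5$ pairs, up to an error $\lesssim\zeta n_1$. This leaves at least $\theta n_1/8$.

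*(iii) The advance in one call.* Restrict the second equation in (14) to the layers beyond $t+1$. There its left side is half the gradient of $\mathcal E_{t+1}$, with $u_{t+1}=\langle\sigma_{t+1},\Delta\rangle$, plus the term $\Lambda\langle\sigma_0-\delta_1,\Delta\rangle\sigma_0$. On these layers:

- the extra term has norm $\lesssim\zeta\|\Delta\|$, since the layers contain $\lesssim\zeta^2m$ pairs;
- $E\tilde v$ has norm $\lesssim o_{t+1}(\tilde v)\lesssim\eta\zeta^{-3}$;
- $PE\tilde v$ has norm $\lesssim\eta$, and $\zeta G\Delta$ has norm $\lesssim\zeta\|\Delta\|$.

The Hessian of $\mathcal E_{t+1}$ is at least $\frac25I$. So this part of $\Delta$ is at distance $\lesssim\eta\zeta^{-3}+\zeta\|\Delta\|$ from the minimizer of $\mathcal E_{t+1}$. By Lemma 5 and the choice of $p$, that minimizer has norm at most $\zeta|u_{t+1}|$ on the layers from $t+p$ on.

Now $v=\tilde v+\Delta-P\Delta$, and $Gv=\tilde G\tilde v+(G-\tilde G)\tilde v+GP^\perp\Delta$. Together with (10) and (13), these identities give

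$$o_{t+p}(v)\lesssim\eta\zeta^{-3}+\zeta\,o_t(v),\qquad o_{t+1}(Gv)\lesssim\eta\zeta^{-3}+o_t(v), \tag{15}$$

whenever the indices on the left are at most $D$.

Write $t_j=1+(15k+j)p$. We have $o_{t_0}(v)\le2$ and $\eta\zeta^{-3}=\omega^{6+j}$, and the hidden factors are at most $\omega^{-1/2}$. Induction in (15) gives $o_{t_j}(v)\le2\omega^j$. It then gives $o_{t_j}(Gv)\le\omega^{j-2}$ for $j\ge1$.

Since $V_{k+1}=V_k\oplus\operatorname{span}(v)$, both quantities at depth $t_j$ are at most $\omega^{j-3}=\omega^{12+(j-15)}$ for every unit vector of $V_{k+1}$. For $j\ge15$ this is $\mathcal G_{k+1}$. $\square$

**Remark.** With probability tending to one, every diagonal entry of the hard matrix is within $l^{-1/3}$ of the known number $(1+\Lambda)/2$. Indeed, the layers change it by $O(\Lambda/n_1)$ and the noise by $O(\sqrt{\log l/l})$. So Theorem 4 also holds for methods that receive the diagonal of $Q$ with arbitrary entrywise errors of size at most $l^{-1/3}$. Exact access to the diagonal is not covered.

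## 5 Conclusions and Future Work

We have bounded what an exact inner solver can gain from a large working set when the outer method sees only solutions and gradients. For deterministic methods with $l\le\kappa\le l^{O(1)}$, the cost is the square root of the number of variables left out, up to a logarithm. For randomized methods in high dimension, it is $1+\theta\sqrt\kappa$ up to logarithms, where $\theta$ is the fraction left out. These are worst-case counts of subproblems, and they do not measure running time on typical data.

Several questions remain open. The deterministic bounds need not match when $r^2/l<\kappa<l$. The randomized bounds differ by a factor $O(\log^2\kappa)$, and the lower bound needs exponentially many samples. Our hard instances use a linear kernel in high dimension, so the Gaussian kernel is not settled. It would also be useful to extend the lower bounds to methods that read and cache kernel entries.
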